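# A Sharp Threshold for Causal Structure Learning in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence (CI) tests are needed to learn a typical sparse causal system with latent and selection variables. The system is an Erdős–Rényi DAG on $n$ variables with average degree $c$. Each variable is hidden with probability $\lambda$ and conditioned on with probability $\sigma$. We determine, for all constant values of these parameters, whether polynomially many tests suffice. The answer changes at an explicit critical degree $c^*(\lambda,\sigma)$, which is finite exactly when both $\lambda$ and $\sigma$ are positive. Below it, a new sound and complete algorithm uses polynomially many tests on almost every system. Above it, every sound and complete algorithm uses $2^{\Omega(n)}$ tests on almost every system. If a vanishing probability of error is allowed, then $n^{2+\varepsilon}$ tests suffice below the threshold and polynomially many suffice above it, but $\exp(n^{\Omega(1)})$ are necessary at the threshold itself.

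## 1 Introduction

Observational data rarely cover all the variables of a system, and are rarely drawn from the whole population. With latent variables and selection bias, the CI relations among the observed variables are described by a maximal ancestral graph (MAG) [15]. Constraint-based methods test these relations to recover its Markov equivalence class, represented by a partial ancestral graph (PAG). Their cost is measured by the number of tests.

FCI [17, 18] is sound and complete but can need exponentially many tests. RFCI [9] gives up completeness for speed. FCI+ [8] uses $n^{O(k)}$ tests when given a bound $k$ on the degree of the MAG. Akbari et al. [3] introduced L-MARVEL, which searches inside Markov boundaries and uses $O(n^2+n\Delta^2 2^\Delta)$ tests. Here $\Delta=\Delta^+_{\rm in}$ is, roughly, the largest size of a district together with its parents. They also proved a nearly matching worst-case lower bound (see also [12]). Without latent or selection variables, the cost is governed by the largest undirected clique of the essential graph [10, 19].

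These bounds refer to the graph over the observed variables. Sparsity, however, is a property of the underlying system, and hiding or conditioning on variables can make the MAG dense. Methods are therefore compared by simulation, commonly on sparse random DAGs with randomly chosen hidden variables [3, 9]. On such systems $k$ and $\Delta$ are unbounded, and the bounds above do not decide when efficient learning is possible.

The closest analyses are those of reduced PC [16] and local FCI [6], which exploit the local tree structure of random graphs. Their separating sets block only short paths, and further assumptions are used to disregard the long ones. We work with exact CI relations, where long paths matter.

The difficulty can be seen at an observed variable $Z$ between two latent variables. If $u\to Z\leftarrow v$, conditioning on $Z$ opens a path. If $u\leftarrow Z\to v$, leaving $Z$ out opens a path. Markov boundary methods begin by conditioning on everything, so they open all paths of the first kind. Once these paths percolate, Markov boundaries have linear size. Our algorithm instead learns one conditioning set that closes enough paths of both kinds. It cannot close a path whose non-colliders are latent and whose colliders are ancestors of selection variables. These paths percolate at $c^*$, and they turn out to be the only obstacle.

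The resulting numbers of tests are as follows.

| | $c<c^*$ | $c=c^*$ | $c>c^*$ |
|---|---|---|---|
| Sound and complete algorithms | $n^{O(1)}$ | at least $\exp(n^{\Omega(1)})$ | $2^{\Theta(n)}$ |
| Algorithms correct with high probability | between $\Omega(n^2)$ and $O(n^{2+\varepsilon})$ | at least $\exp(n^{\Omega(1)})$ | $n^{O(1)}$ |

Three conclusions follow.

- Latent variables alone, or selection bias alone, never make a typical sparse system hard to learn. Together they do, from an explicit degree onward (Theorem 2).
- The conflict between speed and completeness that motivates [3] can be avoided below $c^*$. Above $c^*$ it cannot: the PAG can be found with polynomially many tests, but certifying it takes exponentially many (Theorems 2 and 3).
- L-MARVEL becomes exponential at a strictly smaller degree, which is finite even without selection bias (Proposition 3).

Section 2 defines the model. Section 3 gives the algorithm and states the upper and lower bounds. Section 4 compares them with L-MARVEL. All proofs are in the appendices.

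## 2 Preliminaries and problem description

### 2.1 Terminology

A *system* is a DAG $\mathcal G$ whose vertices are partitioned into observed, latent and selection variables $O$, $L$ and $S$. We write $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{De}$ for parents, ancestors and descendants in $\mathcal G$. Every vertex is its own ancestor and descendant. The edge $u\to v$ has *tail* $u$ and *head* $v$. Colliders and non-colliders are always interior vertices of a path. Throughout, $A=\mathrm{Anc}(S)$.

A *test* consists of distinct $X,Y\in O$ and a set $W\subseteq O$, from which $X$ and $Y$ are dropped if present. We assume faithfulness and exact answers. The test reports dependence if and only if some path from $X$ to $Y$ is *active*: its non-colliders avoid $W\cup S$ and its colliders lie in $\mathrm{Anc}(W\cup S\cup\{X,Y\})$. Otherwise $W$ *separates* $X$ and $Y$.

Equivalently [11], $X$ and $Y$ are dependent if and only if they are connected in the moral graph of $\mathrm{Anc}(W\cup S\cup\{X,Y\})$ after $W\cup S$ is deleted. The moral graph joins any two parents of a common child and forgets directions.

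Let $\mathcal M$ be the MAG of the system. The word *adjacent* always refers to $\mathcal M$. We use the following facts [15, 18].

- **(F1)** $W$ separates $X$ and $Y$ if and only if no path between them in $\mathcal M$ is m-connecting. Such a path has its non-colliders outside $W$, and its colliders are ancestors in $\mathcal M$ of $W\cup\{X,Y\}$.
- **(F2)** $X$ and $Y$ are adjacent if and only if no set separates them. This holds if and only if $\mathcal G$ has an *inducing path* between them, that is, one whose non-colliders are latent and whose colliders lie in $\mathrm{Anc}(S\cup\{X,Y\})$.
- **(F3)** An edge of $\mathcal M$ between $X$ and $Y$ has an arrowhead at $X$ if and only if $X\notin\mathrm{Anc}(S\cup\{Y\})$.
- **(F4)** The orientation rules of [18] compute the PAG from the adjacencies and one separating set for each non-adjacent pair.

**Definition 1 (Cluster).** Consider the graph on $A$ formed by the edges with a latent tail and a head in $A$. Its connected components are called *clusters*.

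### 2.2 Problem description

Fix $c>0$ and $\lambda,\sigma\ge0$ with $\lambda+\sigma<1$. Each of $n$ vertices receives a uniform *rank* in $[0,1]$, and its *height* is $c$ times its rank. Each pair is joined with probability $c/n$ by an edge directed from the higher vertex to the lower one. Each vertex is labelled latent with probability $\lambda$, selection with probability $\sigma$, and observed otherwise. All these choices are independent.

An algorithm is given $O$ and may perform tests adaptively. It is *sound and complete* if it returns the correct PAG for every system, random or not, and for every outcome of its own random choices. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. Constants may depend on $c,\lambda,\sigma$ and $\varepsilon$.

**Definition 2 (Critical degree).** Let
$$a(x)=\frac{\sigma e^x}{1-\sigma+\sigma e^x}.$$
For $\lambda,\sigma>0$, let $c^*(\lambda,\sigma)$ be the first positive zero of the solution of
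$$\varphi''(x)=\lambda\,(\lambda-a(x))\,\varphi(x),\qquad \varphi(0)=1,\quad \varphi'(0)=-\lambda. \tag{1}$$
If $\lambda\sigma=0$, let $c^*=\infty$.

Lemma 5 shows that this zero exists.

## 3 ANCHOR Algorithm

The algorithm uses one primitive, which costs at most $\binom n2$ tests.

**Definition 3 (Dependence graph).** For $W\subseteq O$, the graph $D(W)$ on $O$ joins the pairs that $W$ does not separate.

Neighbourhoods in $D(O)$ are the Markov boundaries. ANCHOR shrinks an *anchor set* $C$ until $D(C)$ is sparse, and then searches locally.

> **Algorithm 1: ANCHOR**
>
> 1. Set $C\leftarrow O$.
> 2. For $t=1,2,\dots$:
>    - (a) Draw a uniformly random $W\subseteq O$ and compute $D(W)$. Remove from $C$ every $Z\notin W$ whose neighbourhood in $D(W)$ is not a clique.
>    - (b) Compute $D(C)$ and its maximum degree $d$. If $4^d\le t$, leave the loop.
> 3. For each pair $X,Y$, test every subset of the union of their neighbourhoods in $D(C)$. Declare them adjacent if none separates them.
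> 4. Orient the result using (F4).

### 3.1 Anchor sets

Separating sets can be found inside Markov boundaries [14]. The first proposition shows that any conditioning set can take the place of $O$ in this statement.

**Proposition 1.** For every $C\subseteq O$, any two non-adjacent variables are separated by a subset of the union of their neighbourhoods in $D(C)$.

The choice of $C$ therefore affects only the cost. Say that $W$ *exposes* $Z$ if $Z\notin W$ and the neighbourhood of $Z$ in $D(W)$ is not a clique. The next proposition is a form of the known rule that a variable whose addition creates a dependence is not an ancestor of a selection variable [7].

**Proposition 2.**

1. If $W$ exposes $Z$, then $Z\notin A$, and $W$ exposes all observed descendants of $Z$. Hence ANCHOR maintains $O\cap\mathrm{Anc}(C\cup S)=C$.
2. If $X\ast\!\!\to Z\leftarrow\!\!\ast\, Y$ in $\mathcal M$ and $W$ separates $X$ and $Y$, then $W$ exposes $Z$.

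Random sets are useful because, in a sparse system, separation depends on only a few variables being in or out of $W$. This is in the spirit of random separation in parameterized algorithms [5].

### 3.2 A nearly quadratic variant

Step 3 is exhaustive because ANCHOR must be correct on every system. For random systems a much smaller search suffices.

> **Algorithm 2: Fast-ANCHOR**, with parameter $\varepsilon>0$
>
> 1. Set $C\leftarrow O$ and run step 2(a) of ANCHOR $\lceil n^\varepsilon\rceil$ times.
> 2. Compute $D(C)$. Record $C$ as a separating set for its non-edges.
> 3. Let $\ell=\lceil 2\ln n/\ln\ln n\rceil$. For each edge $XY$ of $D(C)$, let $J_j$ be the set of vertices within distance $j$ of $\{X,Y\}$ in $D(C)$. Test $(C\setminus J_j)\cup F$ for all $j\in\{2\ell,3\ell,4\ell\}$ and all $F\subseteq J_j$ with $|F|\le2$.
> 4. Declare adjacent the pairs that were not separated, and orient using (F4).

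### 3.3 Analysis

**Theorem 1.** ANCHOR is sound and complete.

No degree bound or chordality assumption is needed, and ANCHOR does not use $c$, $\lambda$ or $\sigma$. It is polynomial in the whole range where a sound and complete algorithm can be.

**Theorem 2.**

- **(a)** If $c<c^*$, then w.h.p. ANCHOR performs $n^{O(1)}$ tests.
- **(b)** If $c>c^*$, there is $\gamma>0$ such that, w.h.p., every sound and complete algorithm performs at least $2^{\gamma n}$ tests on the system.

The next theorem concerns algorithms that may err. Its lower bounds hold for randomized algorithms that know $n,c,\lambda$ and $\sigma$.

**Theorem 3.**

- **(a)** If $c<c^*$ and $\varepsilon>0$, then w.h.p. Fast-ANCHOR returns the PAG after $O(n^{2+\varepsilon})$ tests. Any algorithm that performs $o(n^2)$ tests returns the PAG with probability $o(1)$.
- **(b)** If $c=c^*$, any algorithm that performs at most $\exp(n^{1/100})$ tests returns the PAG with probability $o(1)$.
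- **(c)** If $c>c^*$, there is a constant $K$ such that w.h.p. every non-adjacent pair is separated by one of $n^K$ independent uniformly random subsets of $O$. Thus polynomially many tests determine the PAG w.h.p.

Applying part (b) to a truncated run shows that, at $c=c^*$, every sound and complete algorithm exceeds $\exp(n^{1/100})$ tests w.h.p.

## 4 Comparison with L-MARVEL

Computing Markov boundaries conditions on every observed variable. This opens colliders as if the selection rate were $1-\lambda$.

**Proposition 3.** If $c>c^*(\lambda,1-\lambda)$, then w.h.p. $\mathcal M$ has a district of size $\Omega(n)$, and L-MARVEL cannot return the PAG without performing $2^{\Omega(n)}$ tests. For $\lambda>0$ we have $c^*(\lambda,1-\lambda)<c^*(\lambda,\sigma)$.

Take a latent rate of $10\%$, as in the experiments of [3]. Numerical integration of (1) gives $c^*(0.1,0.9)\approx4.2$, so L-MARVEL is exponential beyond that average degree. With a selection rate of $5\%$, ANCHOR remains polynomial up to $c^*(0.1,0.05)\approx6.7$. With no selection bias it is polynomial at every constant degree.

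## 5 Concluding Remarks

Sound and complete learning of a sparse random system takes polynomially many tests exactly when its clusters are subcritical. Above the threshold the PAG is easy to find and hard to certify. At the threshold it is hard even to find.

The results are asymptotic and assume exact CI answers. The exponents in Theorems 2(a) and 3(c) depend on the parameters and may be large, and the exponent $1/100$ is not optimized. Our algorithms also use large conditioning sets. Whether the same threshold governs learning from finitely many samples remains open.

# Appendix

## A Separating Sets

The results of this appendix hold for every system. The first lemma refines the D-SEP construction of [17].

**Lemma 1.** Let $X,Y$ be non-adjacent and let $H=\mathrm{Anc}(S\cup\{X,Y\})$. Keep the edges with head in $H$ and tail in $L\cup\{X,Y\}$. Let $Q_X$ and $Q_Y$ be the resulting components of $X$ and $Y$, and put
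$$\mathrm{In}=\big(O\cap(Q_X\cup \mathrm{Pa}(Q_X))\big)\setminus\{X\},\qquad \mathrm{Out}=\mathrm{De}(Q_X)\setminus H.$$
Then $Q_X\ne Q_Y$, and every $W$ that contains $\mathrm{In}$ and avoids $\mathrm{Out}$ separates $X$ and $Y$. A uniformly random $W$ does so with probability at least $2^{-|\mathrm{In}\cup\mathrm{Out}|}$.

*Proof.* A path of kept edges from $X$ to $Y$ would be inducing, because each non-collider is the tail of a kept edge. So $Q_X\neq Q_Y$ and $Y\notin\mathrm{In}$.

Take any path from $X$ to $Y$, and its first step from some $v\in Q_X$ to some $w\notin Q_X$.

- If $w\to v$, then $w\notin L\cup\{X,Y\}$. So $w$ is a non-collider in $\mathrm{In}\cup S$.
- If $v\to w$ and $v\notin L\cup\{X\}$, then $v$ is a non-collider in $\mathrm{In}\cup S$.
- Otherwise $v\to w$ and $w\notin H$. The rest of the path cannot be directed towards $Y$, so it has a collider in $\mathrm{De}(w)$. Since $\mathrm{De}(w)\subseteq\mathrm{Out}$, this collider has no descendant in $W\cup S\cup\{X,Y\}$.

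In each case the path is not active. The last claim holds because $\mathrm{In}\subseteq H$ is disjoint from $\mathrm{Out}$. ∎

**Lemma 2.** Let $C\subseteq O$ and $X,Y,Z,Z'\in O$. Suppose a path $\pi$ from $Z$ to $Z'$ has its non-colliders outside $C\cup S$ and its colliders in $\mathrm{Anc}(C\cup S\cup\{X,Y\})$. Then $Z$ is within distance one of $\{Z',X,Y\}$ in $D(C)$.

*Proof.* If all colliders lie in $\mathrm{Anc}(C\cup S)$, then $\pi$ is active given $C$. Otherwise take the first collider outside this set. It has a directed path $\pi'$ to $X$ or $Y$, and $\pi'$ avoids $C\cup S$. Follow $\pi$ from $Z$ until it first meets $\pi'$, and then follow $\pi'$. The resulting path is trivial or active given $C$. ∎

*Proof of Proposition 1.* The set $\mathrm{In}$ of Lemma 1 separates $X$ and $Y$. Each $Z\in\mathrm{In}$ is joined to $X$ by a path inside $H$ whose non-colliders are latent. By Lemma 2, $Z$ is a neighbour of $X$ or $Y$ in $D(C)$. ∎

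*Proof of Proposition 2.* Let $X$ and $Y$ be neighbours of $Z\notin W$ in $D(W)$ that are not joined in $D(W)$. Put $H=\mathrm{Anc}(W\cup S\cup\{X,Y\})$. If $Z\in H$, the moral paths from $Z$ to $X$ and to $Y$ lie in the moral graph of $H$. Together they connect $X$ to $Y$, a contradiction. So $Z\notin H$, and in particular $Z\notin A$.

A directed path from $Z$ to an observed $Z'$ therefore avoids $H$. Appending it to the two moral paths shows that $Z'\notin W$ is also a common neighbour of $X$ and $Y$. This proves part 1.

In part 2, $Z$ is joined to $X$ and $Y$ in $D(W)$ by (F2), and $Z\notin W$ by (F1). ∎

*Proof of Theorem 1.* The loop ends by $t=4^{|O|}$. By Proposition 1, step 3 finds a separating set for every non-adjacent pair. Now apply (F2) and (F4). ∎

Both exponential lower bounds use the following vertices. A *connector* is an observed source or sink of $\mathcal G$ with one or two neighbours, all latent and in $A$. Its *type* is source or sink. A *leaf* of a cluster is a sink connector whose only neighbour lies in that cluster.

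No directed path passes through a connector. Hence deleting it, or changing its type, affects neither the ancestral relations among the other vertices nor the clusters that contain latent vertices.

For a test $(X,Y,W)$, a connector $Z\notin\{X,Y\}$ with two neighbours *passes* if it is a source outside $W$ or a sink in $W$.

**Lemma 3.**

1. Leaves of different clusters are non-adjacent.
2. Let $\Lambda$ be a set of connectors whose neighbours lie in clusters $\Gamma_1,\dots,\Gamma_s$. Suppose the passing members of $\Lambda$ connect these clusters, which is automatic if $s=1$. Then the outcome of the test is given by the following *merging rule*.

   In $\mathcal G-\Lambda$, form the moral graph of the ancestors of $(W\cup S\cup\{X,Y\})\setminus\Lambda$, and delete $W\cup S$. Merge the latent vertices of all the $\Gamma_i$ into one vertex $\omega$. Identify $X$ or $Y$ with $\omega$ if it belongs to $\Lambda$. Report dependence if and only if $X$ and $Y$ are connected.

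*Proof.* An inducing path between two leaves has its interior in $A$, and the edges between its interior vertices have latent tails. So its interior lies in one cluster. This proves part 1.

For part 2, consider the true moral graph of the test with $W\cup S$ deleted. The latent vertices of each cluster are connected in it, since a non-latent interior vertex of a path of cluster edges is a common child of two latent vertices. A passing connector joins its two neighbours. Thus the merged vertices are already connected, and merging them changes nothing.

After merging, each member of $\Lambda$ still present is joined to $\omega$, and so are all its neighbours. An edge between the parents of a sink in $\Lambda$ becomes a loop at $\omega$. Absorbing the remaining members of $\Lambda$ into $\omega$ therefore gives the graph in the rule. ∎

## B Proofs

Below, $K$ denotes a positive constant whose value may change from line to line.

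### B.1 Preliminary lemmas

**The local tree.** Let $\mathbb T$ be the following random rooted tree. The root has a uniform height in $[0,c]$. Every vertex has new neighbours whose heights form a Poisson process of rate one on $[0,c]$. Labels and edge directions are assigned as in Section 2.2.

An *exploration* starts at a root and repeatedly reveals the parents or the children of a vertex already seen, with their heights and labels. With *cap* $s$, it aborts upon seeing more than $s$ vertices or closing a cycle.

**Lemma 4.** Let $s\le\sqrt n$. Suppose an event determined by an exploration with cap $s$ has probability $p$ in $\mathbb T$. The number of roots in $\mathcal G$ for which it occurs has mean $np+O(s^2)$ and variance $O(ns^2)$.

*Proof.* Use the usual coupling of binomial and Poisson neighbourhoods. Each step fails, through a discrepancy or an edge to a vertex already seen, with probability $O(s/n)$. There are at most $2s$ steps per root. So the explorations from two given roots agree with explorations of two independent copies of $\mathbb T$, except with probability $O(s^2/n)$. Both estimates follow. ∎

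In $\mathbb T$, the descendants of a vertex, followed away from the root, form a Yule process run for time at most $c$. Their number is geometric with mean at most $e^c$. The same holds for ancestors.

The probability $\alpha(x)$ that a root of height $x$ lies in $A$ satisfies
$$1-\alpha(x)=(1-\sigma)\exp\Big(-\int_0^x\alpha\Big).$$
The unique solution is $\alpha=a$. By Lemma 4 and monotonicity in $x$, w.h.p. and uniformly in $x$,
$$\#\{v\in A:\ v\text{ has height below }x\}=\frac nc\int_0^xa+o(n). \tag{2}$$

**The threshold.** A *latent trek* is a path $u\leftarrow\cdots\leftarrow z\to\cdots\to w$ with a non-empty, latent interior. The density of directed paths with latent interior from height $z$ to height $x$ is $\sum_j\lambda^j(z-x)^j/j!=e^{\lambda(z-x)}$. Hence the density of latent treks between heights $x$ and $y$ is
$$\kappa(x,y)=\int_{\max(x,y)}^c\lambda e^{\lambda(2z-x-y)}\,dz=e^{\lambda(c-\min(x,y))}\sinh\big(\lambda(c-\max(x,y))\big).$$
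As in [4], the threshold is given by an operator norm. Let $\rho$ be the norm of
$$(Tf)(x)=\int_0^c\kappa(x,y)f(y)a(y)\,dy$$
on $L^2([0,c],a\,dx)$, with $\rho=0$ if $\lambda\sigma=0$.

**Lemma 5.** We have $\rho<1$, $\rho=1$ or $\rho>1$ according as $c<c^*$, $c=c^*$ or $c>c^*$. For $\lambda,\sigma>0$, the norm $\rho$ is continuous and strictly increasing in $c$ and in $\sigma$.

*Proof.* Assume $\lambda,\sigma>0$. The operator $T$ is compact and self-adjoint, and its kernel is positive on $[0,c)^2$. So $T\varphi=\rho\varphi$ for a continuous $\varphi$ that is positive on $[0,c)$.

The symmetrized kernel $\sqrt{a(x)}\,\kappa(x,y)\sqrt{a(y)}$ is continuous in $(c,\sigma)$ in the Hilbert–Schmidt norm, and it increases strictly in both. This gives continuity of $\rho$, and the Rayleigh quotient of $\sqrt a\,\varphi$ gives strict monotonicity. Also $\rho\to0$ as $c\to0$, and $\rho\to\infty$ as $c\to\infty$.

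Differentiating $T\varphi=\rho\varphi$ gives
$$\varphi''=\lambda(\lambda-a/\rho)\varphi,\qquad\varphi'(0)=-\lambda\varphi(0),\qquad\varphi(c)=0.$$
So the unique $c$ with $\rho=1$ is the first zero of the solution of (1). ∎

**Below the threshold.** A path of $\mathcal G$ is *open* if its non-colliders are latent and its colliders lie in $A$. A *piece* is a path that is open or directed. Subpaths of pieces are pieces. The *piece graph* joins two vertices if they are the ends of a piece. Write $\mathrm{dist}$ for its distance, and $B_r(U)$ for the ball of radius $r$ around a set $U$.

A *pattern* is a connected subgraph of $\mathcal G$ with distinguished vertices called *nodes*. Its edges are partitioned into pieces, called *arcs*, that join nodes. Interior vertices of arcs are not nodes and have degree two in the pattern. The next two lemmas adapt the tree-graph method of [2].

**Lemma 6.** Let $c<c^*$ and $r\in\{0,2\}$. On an event that holds w.h.p., the expected number of patterns with cycle rank $r$ and at most $m$ arcs is at most $K^mn^{1-r}$, for all $m\ge1$. If only directed pieces are allowed, this holds for every $c$.

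*Proof.* Choose $\eta>0$ so that the operator $T_\eta$, defined with $a+\eta$ in place of $a$, has norm below one. Condition on the heights. Reveal the vertices in increasing order of height, each with its label and outgoing edges. Just before $v$ is revealed, the probability that $v\in A$ is
$$p_v=1-(1-\sigma)(1-c/n)^{A_v},$$
where $A_v$ counts the lower vertices in $A$. By (2), w.h.p. $p_v\le a(x_v)+\eta$ for all $v$, where $x_v$ is the height of $v$. This is the event in the statement.

Fix a candidate pattern, and specify which arcs are to be open and which directed. Multiply conditional probabilities in the order of revelation.

- Every edge contributes $c/n$.
- Every non-collider inside an open arc contributes $\lambda$.
- A collider $v$ inside an open arc has no outgoing edge in the pattern. The requirement that $v\in A$ and $p_v\le a(x_v)+\eta$ contributes at most $a(x_v)+\eta$.

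Now sum over the vertices, integrate over their heights, and sum over the lengths of the arcs. For fixed end heights, the interior of a directed arc contributes at most $e^c$. An open arc splits at its colliders into latent treks and two end parts of bounded weight. So its interior contributes at most
$$K+K\sum_{j\ge0}\langle 1,T_\eta^j1\rangle<\infty.$$
A multigraph with $m$ arcs and cycle rank $r$ has $m+1-r$ nodes. It is therefore realized at most $n^{m+1-r}(K/n)^m$ times in expectation. There are only exponentially many such multigraphs, since each is a tree with $r$ extra edges. Directed arcs need neither $\eta$ nor the event. ∎

**Lemma 7.** Let $c<c^*$ and $p=p(n)=o(\log n)$. The following hold w.h.p.

1. For all $r\geq1$ and all sets $U$ that are connected in the piece graph, $|B_r(U)|\le K^r(|U|+\ln n)$.
2. Every ball $B_p(v)$ induces a subgraph of $\mathcal G$ with at most one cycle.

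Part 1 holds for every $c$ if only directed pieces are allowed.

*Proof.* For part 1 it suffices to treat $r=1$ and iterate. Put $k=|U|+\lceil\ln n\rceil$ and suppose $|B_1(U)|\ge Mk$. Then $B_1(U)$ has at least $M^k$ subsets $U'$ of size $k$.

For each such $U'$, order $U\cup U'$ so that every vertex after the first is joined by a piece to an earlier one. Build a tree by following each piece from its new end until it first meets the current tree. Each step adds at most one arc and subdivides at most one arc. The result is a tree pattern with at most $4k$ arcs whose nodes include $U'$.

One pattern serves at most $2^{4k+1}$ sets $U'$. By Lemma 6 and Markov's inequality, the probability that this happens for a given $k$ is at most $n(K/M)^k$. For a large constant $M$, the sum over $k\ge\ln n$ is $o(1)$.

For part 2, choose for each vertex of the ball a walk from $v$ made of at most $p$ pieces. These walks stay in the ball. Insert their edges one at a time, walk by walk, and then insert the remaining induced edges. At all times, every vertex present is reached from $v$ by at most $p$ pieces made of inserted edges.

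Suppose two insertions close cycles, and take the first two. For each end of these two edges, take such a walk from just before the insertion. The four walks and two edges form a connected graph of cycle rank two that is a union of at most $4p+2$ pieces.

Take as nodes the ends of these pieces and all vertices of degree at least three. Every vertex of degree one is the end of a piece, so there are $O(p)$ nodes and arcs. Each arc lies within one piece. By Lemma 6, such a pattern exists with probability at most $K^p/n+o(1)=o(1)$. ∎

**At and above the threshold.** Now let $\lambda,\sigma>0$. An *individual* is a vertex of $\mathbb T$ whose parents, apart from its predecessor in the tree, are unrevealed. To *process* it, reveal these parents, and recursively reveal the parents of each latent vertex so found. Then reveal all descendants of these latent vertices, moving away from the root.

The *offspring* of an individual are the vertices of $A$ at the far ends of latent treks that leave it through its new parents. Processing reveals no further parents of an offspring. We therefore obtain a multitype Galton–Watson process with heights as types and mean operator $T$.

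The number of vertices revealed by one processing has a bounded second moment. If the initial individual lies in $A$, all individuals lie in its cluster. Let $N$ be the total number of individuals, and let $\mathbb P_x$ refer to an initial individual of height $x$.

**Lemma 8.** If $c>c^*$, then $\int_0^{c/2}\mathbb P_x(N=\infty)\,dx>0$. If $c=c^*$, then for all $k\ge1$,
$$\sup_x\mathbb P_x(N\ge k)=O(k^{-1/2}),\qquad\int_0^{c/2}\mathbb P_x(N\ge k)\,dx=\Omega(k^{-1/2}).$$

*Proof.* Following [1], mark each individual independently with probability $h\le1/2$. Let $m(x)$ be the probability that the process started at height $x$ contains a mark. Let $\xi$ count the offspring whose processes contain a mark, and put $g(x)=\mathbb E_x(\xi-1)^+$. Then
$$m=h+(1-h)(Tm-g). \tag{3}$$

Put $\mu=\int_0^{c/2}m$. The function $m$ is non-increasing, since a lower individual has more parents. Together with $h\le m\le h+Tm$, this gives $\|m\|_\infty=O(\mu)$. Hence $g\le\mathbb E_x\xi(\xi-1)=O(\mu^2)$.

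For $x\le c/2$, count the latent parents above $c/2$ that have a child in $A$, below $c/2$, whose process contains a mark. Their number is Poisson with mean $\Omega(\mu)$. So $g(x)=\Omega(\mu^2)$ for $x\le c/2$.

Taking the inner product of (3) with the positive eigenfunction $\varphi$ now gives
$$h\langle\varphi,1\rangle+\big((1-h)\rho-1\big)\langle\varphi,m\rangle=(1-h)\langle\varphi,g\rangle=\Theta(\mu^2).$$

If $\rho>1$, the left side is $\Omega(\mu)$ for small $h$. So $\mu=\Omega(1)$, and letting $h\to0$ proves the first claim.

If $\rho=1$, the left side is $h\langle\varphi,1-m\rangle$. This first gives $\|m\|_\infty=O(\sqrt h)$, and then $\mu=\Theta(\sqrt h)$. Taking $h=1/(2k)$ proves the upper tail bound. That bound implies
$$m(x)\le h\,\mathbb E_x\min(N,k)+\mathbb P_x(N\ge k)\le Kh\sqrt k+\mathbb P_x(N\ge k).$$
Integrating over $[0,c/2]$ with $h=\delta/k$, for a small constant $\delta$, proves the lower bound. ∎

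**Lemma 9.** Let $c>c^*$ and $\eta>0$. W.h.p. some cluster has $\Omega(n)$ leaves and contains $\Omega(n)$ latent vertices of rank above $1-\eta$.

*Proof.* We first find a cluster with $\Omega(n)$ latent vertices by sprinkling, as in [4]. Generate the edges in two independent rounds, with probabilities $c_1/n$ and at least $\delta/n$, where $c^*<c_1<c$ and $\delta=c-c_1$.

By Lemma 8, the root of the tree for $c_1$ is latent and lies in an infinite cluster with some probability $2\theta>0$. A finite exploration can certify that a cluster has $k$ vertices. So by Lemma 4, for each fixed $k$, w.h.p. at least $\theta n$ latent vertices lie in first-round clusters of size at least $k$.

Suppose no final cluster contains $\theta n/3$ of these vertices. Then those first-round clusters split into two groups, each holding at least $\theta n/3$ of the vertices, with no second-round edge between these two sets of vertices. This has probability at most $2^{n/k}e^{-\delta\theta^2n/9}$, which is $o(1)$ for large $k$.

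Now reserve a small constant fraction of the vertices, so that the rest still form a supercritical system. W.h.p. that system has a cluster with $\Omega(n)$ latent vertices. After decreasing $\eta$ if necessary, a set $U$ of $\Omega(n)$ of them have ranks in $[\eta,1-\eta]$.

With probability bounded below, a reserved vertex is latent, has rank above $1-\eta$, and has an edge to $U$. With probability bounded below, it is observed, has rank below $\eta$, and has exactly one neighbour, which lies in $U$. For different reserved vertices these events have covariance $O(1/n)$. Chebyshev's inequality finishes the proof. ∎

### B.2 Main Results

**Lemma 10.** Let $c<c^*$ and $\varepsilon>0$. There is a constant $R$ such that w.h.p., after any number $t\ge n^\varepsilon$ of executions of step 2(a), every edge $XY$ of $D(C)$ has $\mathrm{dist}(X,Y)\le R$.

*Proof.* We begin with two distance bounds.

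First, adjacent variables are at distance at most 3. On an inducing path from $X$ to $Y$, take the last vertex in $\mathrm{Anc}(X)$, and the first vertex from there on in $\mathrm{Anc}(Y)$. The part between them is open.

Second, $\mathrm{In}\cup\mathrm{Out}\subseteq B_3(\{X,Y\})$ in Lemma 1. Indeed, a path of kept edges from $X$ is open after its last vertex in $\mathrm{Anc}(\{X,Y\})$, so $Q_X\subseteq B_2(\{X,Y\})$.

Put $b=(\varepsilon/2)\log_2n$. By Lemma 1 and a union bound, w.h.p. every non-adjacent pair with $|B_3(\{X,Y\})|\le b$ is separated by one of the first $\lceil n^\varepsilon\rceil$ random sets. Assume this and Lemma 7.

Let $XY$ be an edge of $D(C)$, and take an m-connecting path between them in $\mathcal M$. By (F3) and Proposition 2, all its vertices lie in $C\cup\mathrm{Anc}(\{X,Y\})$. Let $V_0$ be its last vertex in $\mathrm{Anc}(X)$, and let $V_m$ be the first vertex from there on in $\mathrm{Anc}(Y)$. The vertices $V_1,\dots,V_{m-1}$ between them lie in $C$, so they are colliders. It suffices to bound $\mathrm{dist}(V_0,V_m)$.

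We claim that $|B_9(V_i)|>b$ whenever $\mathrm{dist}(V_i,V_m)>3$. Follow the path from $V_i$ to the first later vertex not adjacent to $V_i$. This stretch lies in $B_6(V_i)$. Within it, take a shortest subpath with non-adjacent ends $X',Y'$. All other pairs on this subpath are adjacent.

If every interior vertex of the subpath were a parent of $X'$ or $Y'$ in $\mathcal M$, the subpath would be m-connecting for every conditioning set. So some interior vertex $Z$ is a parent of neither. Since $Z$ has an arrowhead, it has no undirected edges, and hence $X'\ast\!\!\to Z\leftarrow\!\!\ast\, Y'$. As $Z\in C$, Proposition 2 shows that no random set separated $X'$ and $Y'$. Thus $|B_3(\{X',Y'\})|>b$, which proves the claim.

Suppose $\mathrm{dist}(V_0,V_m)\ge30q$ for a constant integer $q$. For $j=1,\dots,q$, choose a vertex $V_i$ whose distance from $V_m$ lies in $[30j,30j+3)$. Their balls of radius 9 are disjoint. These vertices lie in a connected set of size $O(q^2)$ in the piece graph. So Lemma 7 gives
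$$qb\le K^9\big(O(q^2)+\ln n\big).$$
This fails for $q=\lceil4K^9/\varepsilon\rceil$ and large $n$. Take $R=30q+2$. ∎

***Proof of Theorem 2(a).*** Apply Lemma 10 with $\varepsilon=1$, and then Lemma 7. W.h.p., from round $n$ onward, $D(C)$ has maximum degree $O(\log n)$. So the loop ends at some $t=n^{O(1)}$. The loop and step 3 together use $O(n^2t)$ tests. ∎

***Proof of Theorem 2(b).*** As in [3, 19], we hide an independence among many possible conditioning sets. Here the alternatives must mimic the given random system.

By Lemma 9, w.h.p. some cluster $\Gamma$ has leaves $\Lambda=\{X,Y,Z_1,\dots,Z_k\}$ with $k=\Omega(n)$. By Lemma 3, every test on $\mathcal G$ follows the merging rule for $\Gamma$ and $\Lambda$. In particular, $X$ and $Y$ are adjacent.

For $\tau\in\{\text{source},\text{sink}\}^k$, build a system $\mathcal G_\tau$ from $\mathcal G-\Lambda$ in three steps.

1. For each observed $w\in A$, add a selection vertex with parents $\{w\}\cup\mathrm{Pa}(w)$, and delete the edges into $w$. Once selection vertices are deleted, the moral graph of every test is unchanged. The latent vertices of $\Gamma$ still form the latent part of one cluster, and no cluster edge now meets an observed vertex.
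2. Take two copies of this DAG and identify the two copies of each observed vertex. The latent vertices of $\Gamma$ give rise to two distinct clusters $\Gamma'$ and $\Gamma''$.
3. Attach $X$ as a leaf of $\Gamma'$ and $Y$ as a leaf of $\Gamma''$. Attach each $Z_i$ as a connector of type $\tau_i$, with one neighbour in each of $\Gamma'$ and $\Gamma''$.

By Lemma 3, $X$ and $Y$ are non-adjacent in the MAG of $\mathcal G_\tau$. So its PAG differs from that of $\mathcal G$.

The merging rule for $\Gamma',\Gamma''$ in $\mathcal G_\tau$ gives the same answers as the rule for $\Gamma$ in $\mathcal G$. Indeed, folding the two copies together maps a connecting path of the first merged graph to a connecting walk of the second. Conversely, the second graph embeds in the first.

Hence a test distinguishes $\mathcal G_\tau$ from $\mathcal G$ only if no $Z_i$ passes. This determines $\tau_i$ for every $Z_i$ outside the tested pair, so it holds for at most four vectors $\tau$. A sound and complete algorithm run on $\mathcal G$ must rule out all $2^k$ alternatives. It therefore performs at least $2^{k-2}$ tests. ∎

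***Proof of Theorem 3(a).*** The expected number of directed paths with $\ell$ vertices is at most $nc^{\ell-1}/\ell!=o(1)$. Assume that there is none, and that Lemmas 7 and 10 hold. Since $\ell=o(\log n)$, we have $|J_{4\ell}|=n^{o(1)}$. So the number of tests is $O(n^{2+\varepsilon})$.

Let $XY$ be an edge of $D(C)$ with $X$ and $Y$ non-adjacent. Put
$$H=\mathrm{Anc}(S\cup\{X,Y\}),\qquad H'=\mathrm{Anc}(C\cup S\cup\{X,Y\}).$$
For $j\ge1$, let $\Pi_j$ be the set of paths of $\mathcal G$ from $X$ to $Y$ whose non-colliders avoid $(C\setminus J_j)\cup S$ and whose colliders lie in $H'$. Each $\pi\in\Pi_j$ lies in $H'$ and has two further properties.

*(i) Its observed non-colliders lie in $J_j$.* For those in $C$, this is the definition. Any other one has a directed path to $X$ or $Y$ that avoids $C\cup S$, by Proposition 2. So it lies in $J_1$.

*(ii) If $u\notin A$ is a collider of $\pi$, then $\mathrm{De}(u)\cap C\subseteq J_{j+\ell}$.* Take a directed path $\pi'$ from $u$ to a vertex of $C$. It avoids $S$. Let $Z$ be its first observed vertex. Walk back from $Z$ along $\pi'$ until meeting $\pi$. Then walk along $\pi$ until reaching an end of $\pi$, or a non-collider of $\pi$ that lies in $C$. That vertex lies in $J_j$, so Lemma 2 gives $Z\in J_{j+1}$. Consecutive observed vertices of $\pi'$ are adjacent by (F2), and there are fewer than $\ell$ of them. This proves (ii).

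Cutting $\pi$ at its observed non-colliders and at its colliders outside $A$ leaves open paths. So (i) and (ii) give $\pi\subseteq B_2(J_{j+\ell})$. Hence all paths of $\Pi_{4\ell}$ lie in $B_p(X)$, where $p=R(5\ell+1)+2=o(\log n)$. By Lemma 7 this ball contains at most one cycle, so $|\Pi_{4\ell}|\le2$. The sets $\Pi_j$ increase with $j$. Therefore $\Pi_j=\Pi_{j+\ell}$ for some $j\in\{\ell,2\ell,3\ell\}$.

No path in $\Pi_j$ is inducing. So each either has a collider outside $H$, or lies in $H$ and has an observed non-collider. Let $F$ contain one such non-collider from each path of the second kind. Then $F\subseteq H\cap J_j$ and $|F|\le2$, so the algorithm tests $W=(C\setminus J_{j+\ell})\cup F$.

A path active given $W$ would belong to $\Pi_{j+\ell}=\Pi_j$. Paths of the second kind are blocked by $F$. On a path of the first kind, the collider outside $H$ has no descendant in $H$, and by (ii) it has none in $C\setminus J_{j+\ell}$. So $W$ separates $X$ and $Y$, and the output is correct.

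For the lower bound, Lemma 4 shows that w.h.p. there are $\Omega(n)$ isolated observed vertices and some isolated edge between two observed vertices. Choose one such edge uniformly and tell the algorithm all the labels and all the other edges. By symmetry, the missing edge is uniform among $\Omega(n^2)$ pairs. It affects only tests of that pair. So $o(n^2)$ tests locate it with probability $o(1)$. ∎

***Proof of Theorem 3(b).*** The idea is that critical clusters are joined by many connectors, whose types can be learned only by guessing many of them at once.

*Step 1: exploring a cluster.* In $\mathbb T$, reveal all descendants of the root. Treat them, including the root, as initial individuals, and run their processes. Finally reveal everything within three edges of the root. If this ends, it determines the clusters of the root and of its latent neighbours. This is because every vertex of those clusters has had its parents revealed, and every latent one has had its descendants revealed.

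There are at most $e^c$ initial individuals in expectation. By the marking bound in the proof of Lemma 8, the total number of individuals exceeds $j$ with probability $O(j^{-1/2})$. The first $j$ processings, with the initial and final steps, reveal $O(j)$ vertices in expectation. Taking $j=\lceil s^{2/3}\rceil$ gives
$$\mathbb P(\text{the exploration sees more than }s\text{ vertices})=O(s^{-1/3}). \tag{4}$$

*Step 2: many connectors between few clusters.* Let $k=\lfloor n^{1/20}\rfloor$, and call a cluster *large* if it has at least $k$ vertices. By (4) and Lemma 4, w.h.p. $O(nk^{-1/3})$ vertices lie in large clusters. So there are $O(nk^{-4/3})$ large clusters.

A *link* is a connector with two neighbours that lie in distinct large clusters, have heights in $[c/2,3c/4]$, and are each the parent of a leaf.

With probability bounded below, the root of $\mathbb T$ is an observed sink with exactly two neighbours, both latent and in this range of heights. By Lemma 8, each neighbour independently has probability $\Omega(k^{-1/2})$ of having both a leaf and a child in $A$ whose process has $k$ individuals. So the root is a link with probability $\Omega(1/k)$.

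By (4), this remains true if we also require the exploration to finish within the cap $s=k^4$. Since $s\sqrt n=o(n/k)$, Lemma 4 shows that w.h.p. $\mathcal G$ has $\Omega(n/k)$ links.

View the links as edges of a multigraph on the large clusters. Repeatedly deleting cuts with fewer than $q$ edges removes fewer than $q$ edges per vertex in total. So for some $q=\Omega(k^{1/3})=\Omega(n^{1/60})$, a $q$-edge-connected submultigraph with at least two vertices remains. Fix one without reference to the types, and let $\Lambda$ be its set of links. Every $q$-edge-connected multigraph has $\lfloor q/2\rfloor$ edge-disjoint spanning trees [13].

*Step 3: the types are hidden.* Condition on the undirected graph, the labels, the set of links, and the heights of all other vertices. Changing the types of links does not change which vertices are links. So the height of each link is independent and uniform outside the interval between the heights of its neighbours. Each type therefore has probability at least $1/4$. Condition also on the types outside $\Lambda$ and on the algorithm's random choices.

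Fix a test. Each link of $\Lambda$ outside the tested pair passes independently with probability at least $1/4$. Discard the at most two spanning trees that contain a tested variable, and examine the others in turn.

Suppose the passing links found so far leave $j$ components. The next tree contains $j-1$ links that form a spanning tree on these components. So the expectation of $j-1$ is multiplied by at most $3/4$. The passing links therefore fail to connect the clusters with probability at most $n(3/4)^{q/2-3}$. When they do connect them, Lemma 3 shows that the answer follows the merging rule, which does not depend on the types in $\Lambda$.

Run the algorithm on the answers of the merging rule. This yields a fixed sequence of at most $\exp(n^{1/100})$ tests and a fixed output. By a union bound, w.h.p. the real run is the same.

Finally, the PAG determines the type of each link $Z\in\Lambda$. Take a leaf at each of its two neighbours. Both leaves are adjacent to $Z$ by (F2), and they are non-adjacent to each other by Lemma 3. By (F3), this unshielded triple is a collider exactly when $Z$ is a sink. So the fixed output is correct with probability at most $(3/4)^q=o(1)$. ∎

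***Proof of Theorem 3(c).*** Call a vertex *high* if its rank exceeds $1-\eta$, and *low* otherwise. The expected number of $m$-vertex trees in $\mathcal G$ with at least $m/2$ high vertices is at most $(n/c)(2ec\sqrt\eta)^m$. Fix $\eta$ so small that w.h.p., in every connected set of at least $\ln n$ vertices, at least half of the vertices are low.

Generate the edges in two rounds as in Lemma 9. By that lemma, w.h.p. a first-round cluster contains a set $U$ of $\theta n$ high latent vertices, for some constant $\theta>0$. Reveal everything except the second-round edges with tail in $U$, and call the resulting system $\mathcal G'$. The tails of the missing edges already lie in $A$. So for every pair $X,Y$, the set $H$ of Lemma 1 is the same in $\mathcal G'$ and $\mathcal G$.

Fix $X$ and $Y$, and let $Q'_X$ be the component of Lemma 1 computed in $\mathcal G'$. If $Q_X$ avoids $U$, then $Q_X=Q'_X$ and no second-round edge leads from $U$ to $Q'_X$. When $Q'_X$ has $j$ low vertices, this has conditional probability at most $e^{-\delta\theta j}$. By a union bound over the pairs and the choice of $\eta$, w.h.p. every $Q_X$ that avoids $U$ has size $O(\log n)$.

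For a non-adjacent pair, $Q_X$ and $Q_Y$ are distinct components, while $U$ lies in a single component. So one of them, say $Q_X$, has size $O(\log n)$. Lemma 7 for directed pieces gives $|\mathrm{In}\cup\mathrm{Out}|=O(\log n)$. By Lemma 1, a random set separates the pair with probability at least $n^{-K_0}$, for a constant $K_0$. Hence $n^{K_0+1}$ random sets separate all non-adjacent pairs w.h.p. ∎

***Proof of Proposition 3.*** The strict inequality follows from Lemma 5. By the same lemma, there is $\sigma'\in(\sigma,1-\lambda)$ with $c>c^*(\lambda,\sigma')$. Relabel observed vertices independently as selection vertices, so that the selection rate becomes $\sigma'$. By Lemma 9, w.h.p. some cluster of the relabelled system has $\Omega(n)$ leaves.

In the original system, any two of these leaves are joined by a path with latent non-colliders and with colliders in $\mathrm{Anc}(O\cup S)$. So they are dependent given all other observed variables. By (F1), they are joined in $\mathcal M$ by a path whose interior vertices are all colliders. By (F3), this path has arrowheads at both ends as well, so all its edges are bidirected. Thus the leaves lie in one district.

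Consider the first time L-MARVEL searches for the variables adjacent to a member of this district. The whole district is still present and lies in that member's Markov boundary. The search tests every subset of the rest of the boundary before it accepts an edge, and the member has at least one edge inside the district. This takes $2^{\Omega(n)}$ tests. ∎
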